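# ADSWITCH without Full Rank: Sharp Complexity under a Łojasiewicz Condition, and Examples of Failure

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ADSWITCH algorithm of Gratton and Toint for equality-constrained optimization converges at the rate $O(1/\sqrt k)$ when the Jacobian has uniformly full rank. We determine what remains of this result when the rank assumption is replaced by a Łojasiewicz inequality of order $p\ge2$ on the constraint violation, the other smoothness and boundedness assumptions being kept. With steepest-descent or regularized Gauss–Newton normal steps of bounded stepsize, the worst-case number of iterations needed to reach an unscaled $\epsilon$-critical point is $\Theta(\epsilon^{-(3p-2)})$. With exact trust-region normal steps it is $\Theta(\epsilon^{-2p})$, and no admissible normal step does better. For the first kind of step, the averaged criticality measure is of exact order $k^{-1/(3p-2)}$ from *every* starting point on one explicit problem in two variables, which is polynomial for even $p$. Finally, the projected gradient can stay bounded away from zero forever, even on a feasible problem whose Jacobian has full rank everywhere.

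## 1. Introduction

Gratton and Toint [1] solve equality-constrained problems by alternating between AdaGrad-norm steps [2] in the nullspace of the Jacobian and normal steps that improve feasibility. A single inequality selects the type of step. Their method, ADSWITCH, has no merit function and never evaluates the objective. If the smallest singular value of the Jacobian is bounded away from zero, its averaged criticality measure is $O(1/\sqrt k)$ [1, Theorem 3.10]. The authors observe that some rank-deficient test problems are solved as well, and leave the theory of this case open. The later extensions [3, 4] also assume full rank.

It is not obvious that any rate survives a loss of rank. The Lyapunov function of [1] needs bounded, Lipschitz continuous multipliers, and a degenerate problem may have no multiplier at its solution. The switching rule, however, protects the algorithm. A tangential step of length $\ell$ creates a violation $O(\ell^2)$, whereas restoration stops at a violation of order $\ell$. The iterates therefore keep some distance from the singularities of the feasible set. We quantify this protection exactly.

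Several other methods have been studied without full rank. Stochastic SQP methods are analyzed in [5, 6]. The bound of [6] on the gradient of the Lagrangian requires the merit parameter to stay away from zero. Our Łojasiewicz condition is used for penalty methods by Goyens and Grapiglia [7] (for $p=1$) and by Lu, Mei and Xiao [8] (for general exponents). Birgin et al. [9] obtain polynomial bounds for unscaled criticality with a two-phase method. On the negative side, Andreani, Martínez and Santos [10] show that the Newton–Lagrange method can approach a minimizer without driving the gradient of the Lagrangian to zero. None of these results covers ADSWITCH.

The classical slow examples for steepest descent and AdaGrad [11, 12] interpolate a prescribed sequence of iterates. Our main examples instead have a linear objective, and the switching rule itself sustains their slow regime. This regime resembles the "edge of stability" observed for gradient descent in [13].

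Our contributions are the following.

1. Under a Łojasiewicz inequality of order $p\ge2$, we determine the worst-case number of iterations of each type for two classes of normal steps, defined in Section 3.2 (Theorems 3.6 and 4.4):

   | Normal steps | Tangential iterations | Normal iterations |
   |---|---|---|
   | short (e.g. regularized Gauss–Newton) | $\Theta(\epsilon^{-2p})$ | $\Theta(\epsilon^{-(3p-2)})$ |
   | long (e.g. exact trust region) | $\Theta(\epsilon^{-2p})$ | $\Theta(\epsilon^{-(2p-1)})$ |

   One problem, independent of $\epsilon$, attains all four bounds. The tangential lower bound holds for every admissible normal step.

2. For short steps and bounded objective values, we prove the averaged rate $O(k^{-1/(3p-2)})$. It is attained from every starting point when minimizing $-y-z$ subject to $y^2+|z|^p/p=0$ (Theorem 4.2). Hence no single power of $k$ is a valid rate for all polynomial problems.

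3. We show that the algorithm can fail if full rank holds pointwise but not uniformly (Theorem 4.5). It can also fail on quadratic constraints of order $p=2$ if the normal steps only satisfy the conditions of [1] (Theorem 4.6).

All lower bounds concern ADSWITCH, not arbitrary first-order methods.

Section 2 recalls the algorithm and Section 3 proves the upper bounds. Section 4 contains the lower bounds and counterexamples, and Section 5 concludes.

**Notation:** Norms are Euclidean. We write $A\lesssim B$ if $A\le\kappa B$ for a constant $\kappa>0$ independent of iteration indices and of $\epsilon$. We write $A\asymp B$ if $A\lesssim B\lesssim A$.

## 2. The switching algorithm

Consider minimizing $f(x)$ over $x\in\mathbb R^n$ subject to $c(x)=0$, where $c(x)\in\mathbb R^m$. Let $g=\nabla f$, let $J$ be the Jacobian of $c$, and let $g_T(x)$ be the orthogonal projection of $g(x)$ onto the nullspace of $J(x)$. This projection is defined whatever the rank. A subscript $k$ denotes evaluation at $x_k$, and we set
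$$t_k=\|c_k\|,\qquad \omega_k=\|g_{T,k}\|,\qquad \delta_k=t_k-t_{k+1}.$$
Below, $G_k^2$ is the quantity $\Gamma_k+\varsigma$ of [1].

> **Algorithm 2.1: ADSWITCH [1].** Choose $x_0$, $\theta>1$ and $\beta,\eta,\varsigma\in(0,1]$, and let $G_0=\sqrt\varsigma$. For $k=0,1,\dots$, let $\alpha_k=\eta/\sqrt{G_k^2+\omega_k^2}$ and $x_{k+1}=x_k+s_k$, with $s_k$ chosen as follows.
>
> **Tangential step.** If
> $$t_k\le\beta\alpha_k\omega_k,\tag{2.1}$$
> take $s_k=-\alpha_kg_{T,k}$ and $G_{k+1}^2=G_k^2+\omega_k^2$.
>
> **Normal step.** If not, keep $G_{k+1}=G_k$ and take $s_k\in\operatorname{range}(J_k^T)$ with
> $$\|s_k\|\le\theta t_k,\qquad \tfrac12t_{k+1}^2\le\tfrac12t_k^2-\kappa_{\rm nrm}\|J_k^Tc_k\|^2,\tag{2.2}$$
> where $\kappa_{\rm nrm}>0$ does not depend on $k$.

We call such normal steps *admissible*. The sets of tangential and normal indices $j<k$ are $\mathcal T_k$ and $\mathcal N_k$. For $\epsilon\in(0,1)$, define
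$$k_\epsilon=\inf\{k:\max[\omega_k,t_k]\le\epsilon\}.$$
This is the convergence test (4.1) of [1], and it involves no scaling by multipliers. The code of [1] also exits, reporting infeasibility, when $\|J_k^Tc_k\|\le\epsilon<t_k$. That exit may occur earlier on our examples. They are all feasible, and we do not count it as a success.

## 3. Complexity analysis

### 3.1 Assumptions

We keep the labels of [1]. The following are required on a convex set $\Omega$ containing the iterates.

- **A0:** $f$ and $c$ are continuously differentiable.
- **A1–A3:** $f\ge f_{\rm low}$, $\|g\|\le\kappa_g$ and $\|J\|\le\kappa_J$.
- **A5–A6:** $g$ and $J$ are Lipschitz continuous, with constants $L_g$ and $L_J$.

We call these the *basic assumptions*. They imply $\alpha_k\asymp1/G_k$. Assumption A4 of [1] is $\sigma_{\min}(J(x))\ge\sigma_0>0$. We replace it by the following, where $p\ge1$ and, throughout, $q=1-1/p$.

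- **A4($p$):** For some $\sigma>0$ and all $x\in\Omega$,
$$\|J(x)^Tc(x)\|\ge\sigma\|c(x)\|\min[1,\|c(x)\|]^{q}.$$

A4 implies A4(1). Suppose that $c$ is real analytic and that $\Omega$ is compact and contains no infeasible critical point of $\|c\|^2$. Then A4($p$) holds for some $p$, by the Łojasiewicz gradient inequality [14] applied to $\|c\|^2$.

A Lyapunov–Schmidt reduction explains why we concentrate on $p\ge2$.

**Lemma 3.1.** *Suppose A0, A6 and A4($p$) with $p<2$ hold in a neighbourhood of a zero $x_*$ of $c$. Then A4(1) holds near $x_*$.*

**Proof.** Orthogonal transformations of $c$ and local $C^{1,1}$ changes of variables only alter $\sigma$. We may therefore assume that $x_*=0$ and $c(u,v)=(u,h(u,v))$, where $h$ and its Jacobian vanish at $0$.

For small $v$, the map $u\mapsto-h_u^Th$ is a contraction of a small ball. Its fixed point $u(v)$ is the unique minimizer of $\|c(\cdot,v)\|$ on that ball. Let $\Phi(v)$ be the minimum value, so that $\Phi(v)\le\|h(0,v)\|\lesssim\|v\|^2$. By the envelope theorem, $\|\nabla\frac12\Phi^2(v)\|$ equals $\|J^Tc\|$ at $(u(v),v)$. Hence $\|\nabla\Phi^{1/p}\|\gtrsim1$ wherever $\Phi>0$.

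If $\Phi(v)>0$ for some $\|v\|\le r$, steepest ascent over a length $r$ reaches a point where $r^p\lesssim\Phi\lesssim r^2$. This is impossible for small $r$. Thus $\Phi=0$ near $0$, which means that $h(0,v)=0$. Near the origin we then have $\|h\|\le\|u\|/2$ and $\|J^Tc\|\ge\|u+h_u^Th\|\ge\|c\|/2$. □

### 3.2 Normal steps

At a tangential iteration, $\|s_k\|\le\eta$, $t_k\le\beta\eta$ and $J_ks_k=0$, so that $t_{k+1}\le\beta\eta+L_J\eta^2/2$. Normal iterations do not increase $t_k$. Hence $t_k\lesssim1$, and A4($p$) gives $\|J_k^Tc_k\|\gtrsim t_k^{1+q}$.

We say that the admissible normal steps of a run are

- **short** if $\|s_k\|\lesssim\|J_k^Tc_k\|$ at all normal iterations;
- **long** if $\delta_k\gtrsim t_k^{1+q}$ at all normal iterations.

Backtracking from a bounded stepsize along $-J_k^Tc_k$ gives short steps. So does backtracking along $-(J_k^TJ_k+\lambda I)^{-1}J_k^Tc_k$ with fixed $\lambda>0$, which is the direction used in the experiments of [1]. For $p=1$, admissible steps are always both short and long, so the distinction does not arise under A4.

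The next lemma bounds the length of a step by the decrease it achieves, as is usual in Łojasiewicz arguments [15].

**Lemma 3.2.** *Suppose the basic assumptions and A4($p$) hold. At normal iterations,*
$$t_k\delta_k\ge\kappa_{\rm nrm}\|J_k^Tc_k\|^2\quad\text{and}\quad\delta_k\gtrsim t_k^{1+2q}.\tag{3.1}$$
*If the steps are short or long, then also*
$$\|s_k\|\lesssim t_k^{-q}\delta_k.\tag{3.2}$$

**Proof.** Since $t_k\delta_k\ge\frac12(t_k^2-t_{k+1}^2)$, (3.1) follows from (2.2). For short steps, $t_k\delta_k\gtrsim\|J_k^Tc_k\|\|s_k\|\gtrsim t_k^{1+q}\|s_k\|$. For long steps, $t_k^q\|s_k\|\le\theta t_k^{1+q}\lesssim\delta_k$. □

Long steps can be computed without knowing $p$. For $\gamma=\theta,\theta/2,\dots$, let $s(\gamma)$ be the minimum-norm minimizer of $\|c_k+J_ks\|$ subject to $\|s\|\le\gamma t_k$, and let $\pi(\gamma)=t_k-\|c_k+J_ks(\gamma)\|$. The *exact trust-region step* is the first $s(\gamma)$ that reduces $\|c\|$ by at least $\pi(\gamma)/2$.

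**Lemma 3.3.** *Suppose the basic assumptions and A4($p$) hold, and that $\Omega$ contains the balls of centre $x_k$ and radius $\theta t_k$. Then exact trust-region steps are admissible and long, and each needs $O(1)$ trials.*

**Proof.** Minimality of the norm gives $s(\gamma)\in\operatorname{range}(J_k^T)$. Let $\gamma\le\min[\theta,1/(2\kappa_J)]$. On the ball of radius $\gamma t_k$ we have $\|c\|\ge t_k/2$, so the gradient of $\|c\|$ has norm at least $\kappa t_k^q$ for some $\kappa>0$. The linearization error on this ball is at most $L_J\gamma^2t_k^2/2$. Following the steepest-descent curve over a length $\gamma t_k$ thus shows that
$$\pi(\gamma)\ge\kappa\gamma t_k^{1+q}-\tfrac12L_J\gamma^2t_k^2.$$
Consequently, for all $\gamma$ up to some constant $\gamma_*$, we have $\pi(\gamma)\ge\max[\frac12\kappa\gamma t_k^{1+q},L_J\gamma^2t_k^2]$ and the step is accepted. As $\pi$ is nondecreasing, $\delta_k\ge\frac12\pi(\gamma_*/2)\gtrsim t_k^{1+q}$.

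Comparison with $s=-\gamma J_k^Tc_k/\kappa_J$ gives $t_k\pi(\gamma)\ge\frac{3\gamma}{4\kappa_J}\|J_k^Tc_k\|^2$. Taking $\gamma=\gamma_*/2$ and using $t_k^2-t_{k+1}^2\ge t_k\delta_k$ proves (2.2). □

### 3.3 Tangential steps

The following estimates are standard for AdaGrad-norm (compare [1, 2]).

**Lemma 3.4.** *Under the basic assumptions, tangential iterations satisfy*
$$f(x_{k+1})\le f(x_k)-\eta(G_{k+1}-G_k)+\tfrac12L_g\|s_k\|^2,\qquad t_{k+1}\le t_k+\tfrac12L_J\|s_k\|^2,$$
$$\|s_k\|^2\le2\eta^2\,\frac{G_{k+1}-G_k}{G_{k+1}}\le2\eta^2\log\frac{G_{k+1}}{G_k}.$$

**Proof.** We have $J_ks_k=0$, $g_k^Ts_k=-\eta(G_{k+1}^2-G_k^2)/G_{k+1}$ and $\|s_k\|^2=\eta^2(G_{k+1}^2-G_k^2)/G_{k+1}^2$. The bounds follow from A5, A6 and $G_k\le G_{k+1}$. □

### 3.4 Telescoping sums

In place of the Lyapunov function of [1], we telescope the objective and a weighted violation separately. No multiplier is involved. Let $\mathcal N_k'=\{j\in\mathcal N_k:G_j\ge G_k/2\}$.

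**Lemma 3.5.** *Under the basic assumptions, for each fixed $b\in(0,1]$,*
$$\sum_{j\in\mathcal N_k}G_j^b\delta_j\lesssim G_k^b,\qquad G_k\lesssim1+\sum_{j\in\mathcal N_k}\|s_j\|.\tag{3.3}$$
*If $\{f(x_k)\}$ is bounded, then also*
$$\sum_{j\in\mathcal N_k'}\delta_j\lesssim1,\qquad G_k\lesssim1+\sum_{j\in\mathcal N_k'}\|s_j\|.\tag{3.4}$$

**Proof.** A normal iteration reduces $G_j^bt_j$ by $G_j^b\delta_j$. At a tangential iteration, concavity gives $G_{j+1}^b-G_j^b\ge bG_{j+1}^{b-1}(G_{j+1}-G_j)$. With Lemma 3.4 and $t_j\le\beta\eta$, this yields
$$G_{j+1}^bt_{j+1}-G_j^bt_j\le(\beta\eta+L_J\eta^2/b)(G_{j+1}^b-G_j^b).$$
Summing proves the first part of (3.3).

For $i\le k$, summing the changes in $f$ gives
$$\eta(G_k-G_i)\le f(x_i)-f_{\rm low}+L_g\eta^2\log\frac{G_k}{G_i}+\kappa_g\sum_{j\in\mathcal N_k,\ j\ge i}\|s_j\|.$$
Taking $i=0$ and absorbing the logarithm proves the second part of (3.3).

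Now let $i$ be the first index with $G_i\ge G_k/2$. Then $G_i\le G_k/2+\kappa_g+G_0$, and the same inequality gives the second part of (3.4). Finally, Lemma 3.4 gives $\sum_{\mathcal N_k'}\delta_j\le t_i+L_J\eta^2\log2$. □

### 3.5 Combined complexity

**Theorem 3.6.** *Suppose the basic assumptions and A4($p$) hold.*

*(i) If the normal steps are short or long, then $k_\epsilon$ is finite and*
$$|\mathcal T_{k_\epsilon}|\lesssim\epsilon^{-2p},\qquad|\mathcal N_{k_\epsilon}|\lesssim\begin{cases}\epsilon^{-(3p-2)}&\text{for short steps,}\\ \epsilon^{-(2p-1)}&\text{for long steps.}\end{cases}$$

*(ii) If $p\ge2$, the normal steps are short and $\{f(x_k)\}$ is bounded, then, for $k\ge1$,*
$$G_k\lesssim k^{(p-1)/(3p-2)}\quad\text{and}\quad\frac1k\sum_{j<k}(\omega_j+t_j)\lesssim k^{-1/(3p-2)}.\tag{3.5}$$

**Proof.** The switching condition (2.1) gives
$$G_jt_j\lesssim\omega_j\ \text{ at tangential iterations},\qquad\omega_j\lesssim G_jt_j\ \text{ at normal iterations}.\tag{3.6}$$

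(i) Let $k\le k_\epsilon$ be finite. By (3.6) and $G_j\ge\sqrt\varsigma$, we have $\omega_j\gtrsim\epsilon$ on $\mathcal T_k$ and $t_j\gtrsim\epsilon/G_j$ on $\mathcal N_k$. If $p>1$, (3.2) and (3.3) yield
$$G_k\lesssim1+\epsilon^{-q}\sum_{j\in\mathcal N_k}G_j^q\delta_j\lesssim(G_k/\epsilon)^q,$$
and hence $G_k/\epsilon\lesssim\epsilon^{-p}$. If $p=1$, taking $b=1/2$ gives $G_k\lesssim G_k^{1/2}$ and the same conclusion. Therefore $|\mathcal T_k|\lesssim G_k^2/\epsilon^2\lesssim\epsilon^{-2p}$.

Let $r=1+2q$ for short steps and $r=1+q$ for long steps. On $\mathcal N_k$ we have $G_j\delta_j\gtrsim G_jt_j^r\gtrsim\epsilon^rG_k^{1-r}$. Then (3.3) with $b=1$ gives $|\mathcal N_k|\lesssim(G_k/\epsilon)^r\lesssim\epsilon^{-pr}$, where $pr$ equals $3p-2$ or $2p-1$.

(ii) Let $\mu=p/(3p-2)$. By (3.1), normal iterations satisfy $t_j\lesssim\delta_j^\mu$ and $\|s_j\|\lesssim(t_j\delta_j)^{1/2}\lesssim\delta_j^{(1+\mu)/2}$. Hölder's inequality and (3.4) give $G_k\lesssim k^{(1-\mu)/2}$, which is the first claim. Using (3.6), the Cauchy–Schwarz and Hölder inequalities and (3.3), we obtain
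$$\sum_{j\in\mathcal T_k}(\omega_j+t_j)\lesssim\sqrt k\,G_k\lesssim k^{1-\mu/2},$$
$$\sum_{j\in\mathcal N_k}(\omega_j+t_j)\lesssim G_k^{1-\mu}\sum_{j\in\mathcal N_k}(G_j\delta_j)^\mu\lesssim G_kk^{1-\mu}\lesssim k^{1-1/(3p-2)}.$$
Since $\mu/2\ge1/(3p-2)$ for $p\ge2$, (3.5) follows. □

## 4. Lower bounds and counterexamples

### 4.1 A problem on which every run is slow

For $p\ge2$ and $x=(y,z)\in\mathbb R^2$, consider
$$\min\ -y-z\qquad\text{subject to}\qquad c(y,z)=y^2+|z|^p/p=0.\tag{4.1}$$
Take any starting point, any algorithmic constants and any admissible normal steps. Write $w=|z|^{p-2}z$, so that $\nabla c=(2y,w)$, and let $N=\|\nabla c\|$.

Tangential steps start in $\{c\le1\}$ and have length at most one, while normal steps reduce $c$. The iterates therefore stay in a bounded box $\Omega$. On it, the basic assumptions hold and $c^q\lesssim N\lesssim c^{1/2}$. In particular, A4($p$) holds.

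We next show that $t_k\to0$. If there are finitely many tangential iterations, this follows from (3.1). Otherwise $\alpha_k\omega_k\to0$ along them, because either $G_k\to\infty$ or their $\omega_k^2$ are summable. The claim then follows from (2.1), Lemma 3.4 and the decrease of $t_k$ at normal iterations.

A normal step has the form $s_k=-\gamma_k\nabla c(x_k)$. Convexity of $c$, (3.1) and (2.2) give
$$\delta_k\le\gamma_kN_k^2,\qquad t_k\lesssim\gamma_k\lesssim t_k^{1/p}.\tag{4.2}$$
In particular $\delta_k=o(t_k)$. For short steps, $\gamma_k\asymp t_k$. Tangential steps do not reduce $c$, again by convexity, and an iterate at the origin leaves it at once. Thus $x_k\ne0$ for large $k$.

Define $\xi=2y/w$, with $\xi=\infty$ if $z=0$. Then
$$\omega_k=\frac{|2y_k-w_k|}{N_k}=\frac{|\xi_k-1|}{\sqrt{1+\xi_k^2}}\asymp\min[1,|\xi_k-1|],\tag{4.3}$$
and $\omega_k\le1/2$ implies $\xi_k\in[1/3,3]$.

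A normal step multiplies $y_k$ by $1-2\gamma_k$ and $w_k$ by $(1-\gamma_k|z_k|^{p-2})^{p-1}$. For large $k$, the latter factor lies in $[1-\gamma_k,1]$ by Bernoulli's inequality. Late normal steps therefore satisfy $N_{k+1}\le N_k$ and
$$\xi_{k+1}=\lambda_k\xi_k\quad\text{with}\quad1-2\gamma_k\le\lambda_k\le1-\gamma_k.\tag{4.4}$$

The key fact is that the violation cannot be small unless the AdaGrad accumulator is large.

**Lemma 4.1.** *On problem (4.1), $R_k:=G_kt_k^q\gtrsim1$ for all large $k$.*

**Proof.** All indices below are at least a sufficiently large $K$.

*Normal steps achieve little when $R$ is small.* Let $i,\dots,j-1$ be normal iterations with $R_i\le1$. For each such index $l$, (3.6) gives $\omega_l\lesssim G_it_i\le t_i^{1/p}$. Hence $\xi_l=1+o(1)$ as $i\to\infty$, uniformly in $l$ and $j$. By (4.4) and (4.2), $\sum_{l=i}^{j-1}\gamma_l=o(1)$, and so
$$t_i-t_j=o(N_i^2)=o(t_i).\tag{4.5}$$

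*The preceding tangential step loses more.* We claim that there is $\kappa_0\in(0,1]$ such that
$$t_i-t_{i-1}\gtrsim N_i^2\quad\text{if $i-1$ is tangential, $i$ is normal and $R_i\le\kappa_0$.}\tag{4.6}$$
In this situation $\omega_i\le1/4$, as shown above, and $\omega_{i-1}>0$ because $t_{i-1}>0$.

Suppose that $\omega_{i-1}\le1/2$. From $\beta\alpha_i\omega_i<t_i\lesssim\|s_{i-1}\|=\eta\omega_{i-1}/G_i$ we get $\omega_i\lesssim\omega_{i-1}$. Then (4.3) gives $|\xi_i-\xi_{i-1}|\lesssim\omega_{i-1}$. Write $s_{i-1}=d\,(1,-\xi_{i-1})$. Then
$$(\xi_i-\xi_{i-1})w_i=2d-\xi_{i-1}(w_i-w_{i-1}).$$
As $w$ increases with $z$, the term $-\xi_{i-1}(w_i-w_{i-1})$ has the sign of $d$. Hence $\omega_{i-1}|w_i|\gtrsim|d|\gtrsim\omega_{i-1}/G_i$. Since $|w_i|\lesssim t_i^q$, this gives $R_i\gtrsim1$, which is impossible if $\kappa_0$ is small enough.

Thus $\omega_{i-1}-\omega_i\ge1/4$. By (4.3), the angle between $\nabla c(x_{i-1})$ and $\nabla c(x_i)$ is bounded away from zero, so $\|\nabla c(x_i)-\nabla c(x_{i-1})\|\gtrsim N_i$. A convex function $h$ on an interval, with $L$-Lipschitz derivative, satisfies
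$$h(u')-h(u)-h'(u)(u'-u)\ge\frac{(h'(u')-h'(u))^2}{2L}.$$
Applying this to both terms of $c$ and using $\nabla c(x_{i-1})^Ts_{i-1}=0$ proves (4.6).

*Conclusion.* Let $r=\min[R_K,\kappa_0]/4$, and suppose that $j>K$ is the first index with $R_j<r$. Tangential steps do not reduce $R$, so iteration $j-1$ is normal. One normal step at most halves $R$, so $R_{j-1}\le\kappa_0$. Let $i\ge K$ be the smallest index such that $i,\dots,j-1$ are normal and $R_i\le\kappa_0$. By (4.5), $R_j\ge R_i/2$. There are three cases.

- If $i=K$, then $R_j\ge R_K/2\ge r$.
- If $i>K$ and $i-1$ is normal, then $R_{i-1}>\kappa_0$, and so $R_j\ge\kappa_0/4\ge r$.
- If $i>K$ and $i-1$ is tangential, (4.5) and (4.6) give $t_j\ge t_{i-1}$, and so $R_j\ge R_{i-1}\ge r$.

Each case is a contradiction. □

**Theorem 4.2.** *Let $p\ge2$. For every starting point and all algorithmic constants, ADSWITCH with short normal steps applied to (4.1) satisfies, for all large $k$,*
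$$\frac1k\sum_{j<k}(\omega_j+t_j)\asymp k^{-1/(3p-2)}.$$

**Proof.** The upper bound is (3.5). Fix a large $K$. For $K\le j<k$, Lemma 4.1 and (3.5) give
$$t_j\gtrsim k^{-p/(3p-2)},\qquad G_jt_j\gtrsim G_j^{-1/(p-1)}\gtrsim k^{-1/(3p-2)}.$$
By (3.6) and (4.3), there is a constant $\kappa>0$ such that, with $E=\kappa k^{-1/(3p-2)}$, every $j\in[K,k)$ with $|\xi_j-1|<3E$ is normal. For such $j$ and large $k$, (4.4) gives
$$\xi_j-\xi_{j+1}\asymp t_j,\qquad t_{j+1}\le t_j.\tag{4.7}$$

Call $j\in[K,k)$ *low* if $|\xi_j-1|\le E$. Let $[i,j]$ be a maximal interval of low indices. By (4.7), $(j-i)t_j\lesssim E$. In particular, the last such interval has $O(k^{(p-1)/(3p-2)})=o(k)$ elements.

If $[i,j]$ is not the last interval, then $\xi$ keeps decreasing after $j$ until it reaches a value $\xi_{j'}\le1-3E$. None of $j+1,\dots,j'$ is low, and (4.7) gives $2E\le\xi_j-\xi_{j'}\lesssim(j'-j)t_j$. Therefore $j-i+1\lesssim j'-j$.

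It follows that a fixed fraction of the indices in $[K,k)$ are not low. Each of these has $\omega_j\gtrsim E$ by (4.3). □

For instance, the exact rate is $k^{-1/4}$ for the constraint $y^2+z^2/2=0$, and $k^{-1/10}$ for $y^2+z^4/4=0$.

### 4.2 A lower bound for all normal steps

Theorem 4.2 does not exclude occasional very small values of $\omega_k$. We now construct a problem where these cannot occur. Its level sets have the shape of a V, and the iterates jump from one side to the other.

Call $\phi$ a *profile* if it is a $C^2$ function on $I=(z_-,z_+]$, with $z_-\ge-\infty$, such that $\phi$ and $\phi'$ are positive and tend to zero at $z_-$, and
$$\rho:=\phi/\phi'\le1,\qquad0\le\rho'\le\tfrac12.$$
The function $\phi'/\rho$ has logarithmic derivative $(1-2\rho')/\rho\ge0$, so $\phi''=(1-\rho')\phi'/\rho$ is positive and bounded. We use three profiles:

| $\phi(z)$ | $I$ | $\rho(z)$ |
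|---|---|---|
| $z^p$ with $p\ge2$ | $(0,1]$ | $z/p$ |
| $e^{-1/z}$ | $(0,1/4]$ | $z^2$ |
| $e^z$ | $(-\infty,0]$ | $1$ |

Fix an odd Lipschitz function $S$, supported in $[-1,1]$, with
$$S(v)=\max[1,v+\tfrac13]\quad\text{for }\tfrac16\le v\le\tfrac56,$$
and let $\Sigma(v)=\int_{-1}^vS$, which is also supported in $[-1,1]$. For a small $a>0$, define on $\Omega=\mathbb R\times I$
$$f(y,z)=-z,\qquad c(y,z)=\phi(z)+\frac a\beta\,\phi(z)^2\,\Sigma(v),\qquad v=\frac{\beta y}{\phi(z)}.\tag{4.8}$$
Then
$$\partial_yc=a\phi S(v),\qquad\partial_zc=\phi'\Big[1+\frac a\beta\,\phi\,\big(2\Sigma(v)-vS(v)\big)\Big].\tag{4.9}$$
For any compactly supported Lipschitz function $H$, the map $(y,u)\mapsto uH(\beta y/u)$ is Lipschitz on $u>0$. The basic assumptions therefore hold. For small $a$ we have $c\asymp\phi$ and $\|\nabla c\|\asymp\phi'$, so A4($p$) holds when $\phi=z^p$. When $z_-=0$, we extend $c$ as an odd function of $z$. The feasible set is then the line $z=0$.

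**Lemma 4.3.** *Fix a profile and the constants $\beta,\eta,\theta,\varsigma$, and let $a$ be small enough. There is a nonempty open set of starting points from which every run on (4.8) with admissible normal steps stays in $\Omega$ and satisfies, for all $k\ge0$,*
$$|v_k|\le1,\qquad\omega_k\asymp\rho(z_k),\qquad t_k\asymp\phi(z_k),\qquad\phi'(z_k)\asymp1/G_k.\tag{4.10}$$
*Moreover, $G_k\to\infty$ and $z_k\to z_-$.*

**Proof.** Until the last paragraph, implicit constants are also independent of $a$. Write $\phi_k,\phi'_k,\rho_k$ for the values at $z_k$, and note that $\phi_k\le\phi_k'$.

Let $\xi=\partial_yc/\partial_zc$. Then $\xi=a\rho S(v)(1+O(a\phi))$ and $c=\phi\,(1+O(a\phi))$. Moreover,
$$g_{T,k}=\frac{\xi_k}{1+\xi_k^2}(1,-\xi_k),\qquad\alpha_k\omega_k=\ell(|\xi_k|,G_k),\qquad\ell(u,G):=\frac{\eta u}{\sqrt{G^2+u^2(1+G^2)}}.$$
We measure the distance to the switching threshold by $Q_k=Q(z_k,G_k)$, where
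$$Q(z,G)=\log\frac{\phi}{\beta\,\ell(a\rho,G)}=\log\frac{\phi'\sqrt{G^2+a^2\rho^2(1+G^2)}}{a\beta\eta}.$$
Differentiation gives
$$\frac1{2\rho}\le(\log\phi')'\le\partial_zQ\le\frac1\rho,\qquad0\le G\,\partial_GQ\le1.\tag{4.11}$$

Call $x_k\in\Omega$ *regular* if $\frac16\le|v_k|\le\frac56$ and $|Q_k|\le1$. Call it *flat* if, in addition, $|v_k|\le\frac23$. At a regular iterate,
$$\phi'_k\asymp a/G_k=O(a),\qquad\omega_k\asymp a\rho_k,\qquad\beta\alpha_k\omega_k=e^{-Q_k}|S(v_k)|\,\phi_k\,(1+O(a)).\tag{4.12}$$
Both types of step then have length $O(\phi_k)=O(\phi'_k\rho_k)$. The logarithmic derivatives of $\phi,\phi',\rho$ lie in $[0,1/\rho]$, and $\rho$ is Lipschitz. On a ball of such a radius, these three functions therefore vary by factors $1+O(\phi'_k)$. In particular, the ball lies in $\Omega$, and $\nabla c=\phi'_k\,((0,1)+O(a))$ on it.

We record three facts about an iteration starting from a regular iterate.

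*(a) The switch.* We have $|S(v_k)|\ge1$, with equality at flat iterates, and $0\le u\,\partial_u\log\ell\le1$. Hence $\log(t_k/(\beta\alpha_k\omega_k))\le Q_k+O(\phi'_k)$, and the two sides agree up to $O(\phi'_k)$ at flat iterates. So, for a constant $C$:

- a normal iteration has $Q_k\ge-C\phi'_k$;
- a flat tangential iteration has $Q_k\le C\phi'_k$.

*(b) Tangential steps.* These increase $z$ and $G$, with $\log(G_{k+1}/G_k)=O(\|s_k\|^2)$. By (4.11) and (4.12), after enlarging $C$,
$$0\le Q_{k+1}-Q_k\le C\phi'_k,\qquad v_{k+1}=v_k-e^{-Q_k}S(v_k)+O(a).$$

*(c) Normal steps.* On the ball, $c$ is positive and increases along $\nabla c(x_k)$. An admissible step is thus a positive multiple of $-\nabla c(x_k)$. It reduces $z$ by some $d=O(\phi_k)$ and changes $y$ by $O(a\rho_kd)$. Hence $Q_k-Q_{k+1}\asymp d/\rho_k=O(\phi'_k)$ and
$$|v_{k+1}-v_k|=O\Big(\frac{a\rho_kd}{\phi_k}+\frac d{\rho_k}\Big)=O\Big(\frac a{\phi'_k}\Big)\,(Q_k-Q_{k+1}).$$

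Choose $x_0$ with $\frac13<|v_0|<\frac23$ and $-0.01<Q_0<-0.005$. Such points exist, because $Q(z,G_0)\to-\infty$ at $z_-$ and $Q(z_+,G_0)>0$ for small $a$. By (a), iteration $0$ is tangential. We prove by induction that all iterates are regular and that each tangential index $i$ satisfies
$$0.31\le|v_i|\le0.71,\qquad-0.01\le Q_i\le4C\phi'_i.\tag{4.13}$$

Suppose that (4.13) holds. By (b), $|v_{i+1}|$ is within $0.015$ of
$$S(|v_i|)-|v_i|=\max[1-|v_i|,\tfrac13],$$
and $-0.01\le Q_{i+1}\le5C\phi'_i$. So $x_{i+1}$ is regular.

Suppose next that $i+1,\dots,j-1$ are normal iterations at regular iterates, with $j\ge i+2$. Since $z$ decreases along them, (a) and (c) give $Q_j\ge-O(\phi'_i)$. The total decrease of $Q$ is thus $O(\phi'_i)$. By (4.11), $\phi'_l\ge\phi'_i/2$ for $i\le l\le j$. Summing (c) gives $|v_j-v_{i+1}|=O(a)$, so $x_j$ is regular too.

Along these normal iterations $c$ and $\|\nabla c\|$ are bounded away from zero, so by (2.2) there are finitely many of them. The next tangential index $i'$ therefore exists, and satisfies $Q_{i'}\ge-0.01$ and
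$$\big|\,|v_{i'}|-\max[1-|v_i|,\tfrac13]\,\big|\le0.02.$$
This gives $0.31\le|v_{i'}|\le0.71$. It also shows that at least one of $x_i$ and $x_{i'}$ is flat. If $x_{i'}$ is flat, then $Q_{i'}\le C\phi'_{i'}$ by (a). If $x_i$ is flat, then $Q_{i'}\le Q_{i+1}\le2C\phi'_i\le4C\phi'_{i'}$. This completes the induction.

Now fix $a$. Then (4.12) gives (4.10). If $G_k$ were bounded, (4.10) would keep $z_k$ away from $z_-$ and give $\omega_k\gtrsim1$. As there are infinitely many tangential iterations, this is a contradiction. Thus $G_k\to\infty$ and $z_k\to z_-$. □

**Theorem 4.4.** *Fix $p\ge2$ and the algorithmic constants. Problem (4.8) with $\phi=z^p$ and small $a$ satisfies the basic assumptions and A4($p$). From a nonempty open set of starting points, for all admissible normal steps and all small $\epsilon$,*
$$|\mathcal T_{k_\epsilon}|\gtrsim\epsilon^{-2p}\quad\text{and}\quad|\mathcal N_{k_\epsilon}|\gtrsim\epsilon^{-(2p-1)}.$$
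*For short normal steps, $|\mathcal N_{k_\epsilon}|\gtrsim\epsilon^{-(3p-2)}$.*

**Proof.** By Lemma 4.3, $\omega_j\asymp z_j\asymp G_j^{-1/(p-1)}$ and $k=k_\epsilon$ is finite. Put $D=G_k^{1/(p-1)}$. Since $\omega_k\le\epsilon$, we have $D\gtrsim1/\epsilon$.

Consider the indices $j<k$ with $G_j\ge G_k/2$. They satisfy $z_j\asymp1/D$. For small $\epsilon$, the tangential ones together add at least $G_k^2/2$ to $G^2$, and each adds $O(D^{-2})$. Thus $|\mathcal T_k|\gtrsim D^{2p}$.

By (3.4), the normal ones have total length $\gtrsim G_k=D^{p-1}$. Each has length at most $\theta t_j\lesssim D^{-p}$, so $|\mathcal N_k|\gtrsim D^{2p-1}$. A short step has length $\lesssim t_j\|\nabla c(x_j)\|\lesssim D^{1-2p}$, which gives $|\mathcal N_k|\gtrsim D^{3p-2}$. □

### 4.3 Loss of polynomial complexity and failure of convergence

The other two profiles show what can happen without A4($p$).

**Theorem 4.5.** *Fix the algorithmic constants. Each of the following occurs on a problem with $n=2$ and $m=1$ satisfying the basic assumptions, from a nonempty open set of starting points and for all admissible normal steps.*

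*(i) The iterates converge to a feasible point, but $\omega_k\gtrsim1/\log^2(k+2)$ for all $k$.*

*(ii) We have $t_k\to0$, $f(x_k)\to+\infty$ and $\inf_k\omega_k>0$. Here the basic assumptions hold on all of $\mathbb R^2$, the Jacobian has full rank everywhere, and the problem has a unique solution, which satisfies the second-order sufficient conditions.*

**Proof.** (i) Take $\phi=e^{-1/z}$. By Lemma 4.3, $x_k\to0$. Since $\omega_j\le1$, we have $G_k\le\sqrt{k+1}$, and so $(k+1)^{-1/2}\lesssim\phi'(z_k)\lesssim e^{-1/(2z_k)}$. Hence $\omega_k\asymp z_k^2\gtrsim1/\log^2(k+2)$.

(ii) Take $\phi=e^z$. Lemma 4.3 gives $\omega_k\asymp1$, $z_k\to-\infty$ and $t_k\to0$. It remains to modify the problem away from the iterates.

Extend $\phi$ by $2-e^{-z}$ for $z\ge0$. Let $\chi(y)=2u^2/(1+u^2)$ with $u=\max[0,y-2/\beta]$, and subtract $\phi(z)\chi(y)$ from the constraint in (4.8). Replace the objective by
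$$f(y,z)=\int_0^z\max[-1,\min[1,\zeta-1]]\,d\zeta.$$
Nothing changes on $\{z\le0,\ y\le2/\beta\}$, which contains the iterates and the balls used in Lemma 4.3. The basic assumptions now hold on $\mathbb R^2$.

For $y\le2/\beta$ and small $a$, we have $c>0$ and $\partial_zc>0$. For $y>2/\beta$, we have $c=\phi\,(1-\chi)$ and $\partial_yc<0$. So $\nabla c$ never vanishes, and the feasible set is the line $y=1+2/\beta$. On this line, $f$ has the unique nondegenerate minimizer $z=1$. □

Our last example shows that Theorem 3.6 needs a condition on the normal steps beyond (2.2).

**Theorem 4.6.** *Fix the algorithmic constants. For $x=(y_1,y_2,z)$ and small $a>0$, let*
$$f(x)=-ay_1,\qquad c(x)=\tfrac12\big(\|x\|^2,\ z^2\big).$$
*This problem satisfies A4(2), and satisfies the basic assumptions on bounded sets. It has a run with admissible normal steps in which $x_k\to0$, every $J_k$ has full rank, and $\omega_k$ is a positive constant.*

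**Proof.** Since $x^TJ^Tc=2\|c\|^2$ and $\|x\|^2\le2\|c\|$, A4(2) holds. Where $y\ne0$ and $z\ne0$, the Jacobian has rank two and its nullspace is spanned by $(-y_2,y_1,0)$.

Let $\varphi=\arctan(\beta/2)$ and $\omega=a\sin\varphi$. For $\tau\ge0$, define
$$\ell_\tau=\frac{\eta\omega}{\sqrt{\varsigma+(\tau+1)\omega^2}},\qquad r_\tau=\ell_\tau\cot2\varphi,\qquad h_\tau=\Big[\tfrac12\Big(\sqrt{8\beta^2\ell_\tau^2-r_\tau^4}-r_\tau^2\Big)\Big]^{1/2}.$$
Let $x_{2\tau}$ have cylindrical coordinates $(r_\tau,(-1)^\tau\varphi,h_\tau)$. We check by induction that these are the even iterates of a run.

At $x_{2\tau}$, the projected gradient has norm $\omega$, and $t_{2\tau}=\beta\ell_\tau=\beta\alpha_{2\tau}\omega$. The step is thus tangential, with length $\ell_\tau$. It leads to the point with cylindrical coordinates $(r_\tau+\frac12\beta\ell_\tau,(-1)^{\tau+1}\varphi,h_\tau)$. There the projected gradient again has norm $\omega$, and $t_{2\tau+1}>\beta\ell_\tau>\beta\ell_{\tau+1}=\beta\alpha_{2\tau+1}\omega$. So the next step is normal.

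The move to $x_{2\tau+2}$ keeps the angle fixed, so it lies in $\operatorname{range}(J_{2\tau+1}^T)$. Since $\ell_{\tau+1}^{-2}=\ell_\tau^{-2}+\eta^{-2}$, we have $\ell_\tau-\ell_{\tau+1}=O(\ell_\tau^3)$. Also, $h_\tau$ is $\sqrt{\ell_\tau}$ times a smooth function of $\ell_\tau$. For small $a$, the move therefore has length at most $\frac12\beta\ell_\tau+O(\ell_\tau^{5/2})\le\theta t_{2\tau+1}$. Finally, $\|x_{2\tau+1}\|^2=\|x_{2\tau}\|^2+\ell_\tau^2\asymp\ell_\tau$, so
$$t_{2\tau+1}^2-t_{2\tau+2}^2\ge t_{2\tau+1}^2-t_{2\tau}^2\ge\tfrac12\|x_{2\tau}\|^2\ell_\tau^2\gtrsim\ell_\tau^3\gtrsim\|J_{2\tau+1}^Tc_{2\tau+1}\|^2.$$
Hence (2.2) holds. □

## 5. Conclusions and perspectives

With short or long normal steps, ADSWITCH reaches unscaled approximate critical points under the basic assumptions and a Łojasiewicz inequality, even when no multiplier exists. Its full-rank rate does not extend to this setting. For $p\ge2$, the exact complexity exponent is $3p-2$ with short steps, and $2p$ is the best that any admissible normal step can achieve. Full rank at every point, without uniformity, does not even guarantee convergence.

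For $p>2$, exact trust-region steps thus have a strictly better worst case than Gauss–Newton steps with fixed regularization and bounded stepsize. By Theorem 4.4, any further improvement of the exponent must change the switching rule, the tangential step or the conditions on the normal step. We have not determined the exact averaged rate for long steps, nor whether the lower bounds on $k_\epsilon$ can be attained by analytic problems. Noisy gradients and the inequality-constrained variants [3, 4] also remain to be studied without full rank.
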